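# Calibrated ambiguity sets via Bregman and Nash

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bregman divergence between a parameter and its maximum likelihood estimator has a weighted chi-squared limit, and the weights usually depend on the unknown parameter. All weights equal one when the Fisher information is the Hessian of the generator. In dimension $d\ge3$, a generic metric has no such representation in smooth coordinates. We prove that every smooth Fisher metric has one, on any compact set, in $C^{1,\alpha}$ coordinates with $\alpha=\frac12+\frac1{48d^2}$. Since this exponent exceeds $1/2$, the resulting dual flat connections exist as distributions, and smooth Hessian metrics are $C^1$-dense. We also prove two lower bounds. For metrics of class $C^{2\alpha}$, the exponent $\alpha$ is optimal. For an explicit analytic model in each dimension $d\ge3$, no generator and no parametrization achieve an exponent above $2/3$.

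## 1 Introduction

An ambiguity set in distributionally robust stochastic optimization (DRSO) is often a divergence ball around an estimate, with a radius taken from a limit theorem. For Bregman balls, Guo, Hong and Yang (2017, Theorem 3.3) show that
$$2nD_\phi(\theta,\hat\theta_n)\xrightarrow{d}\sum_i\beta_iZ_i^2 .$$
Here the $Z_i$ are independent standard Gaussians, and the $\beta_i$ are the eigenvalues of $D^2\phi(\theta)$ relative to the Fisher information $g_\theta$. They leave the choice of $\phi$ open.

The ideal choice makes every $\beta_i$ equal to one at every $\theta$. The radius is then a chi-squared quantile, and the ball has the asymptotic shape of a likelihood ratio region. Exponential families admit such a generator. For other models one may also change the parametrization, writing $\theta=u(x)$, and try to solve
$$u^*g:=Du^T\,g(u)\,Du=D^2\phi. \tag{1}$$
These are $d(d+1)/2$ equations for $d+1$ functions, so the system is overdetermined when $d\ge3$.

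Two questions arise:

- Does an ideal generator exist in every model?
- How accurately can its divergence reproduce the Fisher metric?

The contributions of this paper are the following.

- We solve (1) with $u\in C^{1,\alpha}$ and $\phi\in C^{2,\alpha}$ for every uniformly elliptic $g\in C^{2\alpha}$, provided $\alpha\le\alpha_d:=\frac12+\frac1{48d^2}$ (Theorem 3.1).
- We show that this relation between the regularity of $g$ and the exponent is optimal (Theorem 3.2).
- We show that no exponent above $2/3$ is possible when estimating the delay, frequency and phase of a Gaussian pulse (Theorem 3.3).

The lower bounds assume no regularity of the parametrization. For smooth models with $d\ge3$, the results place the critical exponent in $[\alpha_d,2/3]$. We do not determine its exact value.

### 1.1 Related Work

**Hessian Metrics.** Amari and Nagaoka (2000) ask whether every Riemannian metric admits a pair of dual flat connections. Locally this is the smooth form of (1). Amari and Armstrong (2014) show that a generic metric does not when $d\ge3$, and they find curvature obstructions when $d\ge4$. Bryant (2024) proves smooth local solvability when $d=2$. We know of no published existence theorem for general metrics in dimension $d\ge3$, at any regularity.

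**Convex Integration.** Our construction follows the method of Nash (1954) and Kuiper (1955), in the Hölder form of Conti, De Lellis and Székelyhidi (2012). Assigning different frequencies to overlapping waves is borrowed from De Lellis and Székelyhidi (2013). Repeated integration by parts is borrowed from Cao, Hirsch and Inauen (2025); see also Inauen (2026). Exponents above $1/2$ are known for isometric immersions with many free normal directions (Källén, 1978; Cao, Hirsch, Inauen and Lewicka, 2026). In (1), the only freedom besides a change of coordinates is one scalar function.

**Rigidity.** De Lellis and Inauen (2020) show that $1/2$ is the exponent above which an isometric embedding recovers the Levi-Civita connection. The exponent $2/3$ goes back to Borisov, and our mollification argument adapts that of Conti, De Lellis and Székelyhidi (2012). Theorem 3.2 is an analogue of Källén's obstruction for rough metrics.

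## 2 Background

A metric is a field of positive definite matrices. It is *uniformly elliptic* if its eigenvalues lie between two positive constants. For $0<\beta<2$, we write $g\in C^\beta$ if $|g_{\theta+v}+g_{\theta-v}-2g_\theta|\le C|v|^\beta$. We put $a\odot b=\frac12(a\otimes b+b\otimes a)$ and $a^{\otimes2}=a\otimes a$.

### 2.1 Calibrated Bregman Divergence

Recall that $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$.

**Definition 2.1.** Let $U\subset\mathbb R^d$ be open and let $X:U\to\mathbb R^d$ be any map. Let $\phi$ be convex and differentiable on an open convex set containing $X(U)$. The pair $(X,\phi)$ is *calibrated to order* $\alpha\in(0,1]$ if
$$\big|D_\phi(X(\theta+v),X(\theta))-\tfrac12g_\theta(v,v)\big|\le C|v|^{2+\alpha}\qquad(\theta,\ \theta+v\in U).$$

By Taylor's theorem, a solution of (1) in $C^{1,\alpha}\times C^{2,\alpha}$ gives a calibrated pair with $X=u^{-1}$. Conversely, calibration forces regularity.

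**Proposition 1.** *Let $g$ be $\alpha$-Hölder and let $(X,\phi)$ be calibrated to order $\alpha$. Then $X$ and $Y=\nabla\phi\circ X$ are locally $C^{1,\alpha}$, and $DX^TDY=g$. Moreover, locally uniformly in $\theta$,*
$$\langle X(\theta+v)-X(\theta),\,Y(\theta+v)-Y(\theta)\rangle=\int_0^1g_{\theta+tv}(v,v)\,dt+O(|v|^{2+2\alpha}). \tag{2}$$

*Proof.* All estimates below are uniform on compact sets. The identity
$$D_\phi(a,b)+D_\phi(b,c)-D_\phi(a,c)=\langle a-b,\nabla\phi(c)-\nabla\phi(b)\rangle$$
gives, for $|v|,|w|\le r$,
$$\langle X(\theta+v)-X(\theta),\,Y(\theta+w)-Y(\theta)\rangle=g_\theta(v,w)+O(r^{2+\alpha}).$$
Let $X_r,Y_r$ be the matrices of coordinate difference quotients at $\theta$ with step $r$. Then $Y_r^TX_r=g_\theta+O(r^\alpha)$ and $Y_r^T(X(\theta+v)-X(\theta))=g_\theta v+O(r^{1+\alpha})$. Hence, for small $r$,
$$X(\theta+v)-X(\theta)=X_r\big(v+O(r^{1+\alpha})\big).$$

It follows that $X$ is locally bounded and that $X_{r/2}=X_r(I+O(r^\alpha))$. So $X_r$ converges along dyadic $r$, at rate $r^\alpha$, to a matrix $X_0$. This gives $X(\theta+v)-X(\theta)=X_0v+O(|v|^{1+\alpha})$, and therefore $X\in C^{1,\alpha}$. The same argument applies to $Y$.

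Finally, write both increments in (2) as integrals along the segment. The remainder is a covariance of two functions whose oscillations are $O(|v|^{1+\alpha})$. ∎

### 2.2 Dual Connections

We use two standard estimates. A subscript $\ell$ denotes convolution with an even smooth probability kernel at scale $\ell$.

- **Commutator estimate** (Constantin, E and Titi, 1994; Conti et al., 2012). If $a,b$ are $\alpha$-Hölder, then $\|a_\ell b_\ell-(ab)_\ell\|_{C^k}=O(\ell^{2\alpha-k})$.
- **Young's inequality** (Young, 1936). If $\frac12<s<1$ and $a$ is supported in a fixed compact set, then $|\int a\,\partial_ib|\le C\|a\|_{C^s}\|b\|_{C^s}$.

In this subsection and in Section 3.3, $\nabla$ is the Levi-Civita connection of a smooth metric $g$. Suppose that $X,Y\in C^{1,\alpha}$ and $DX^TDY=g$. Define $A^\ell$ by
$$\nabla^2X_\ell(V,W)=dX_\ell(A^\ell_VW),$$
and define $B^\ell$ from $Y_\ell$ in the same way. Then $\nabla+A^\ell$ and $\nabla+B^\ell$ are the flat connections with affine coordinates $X_\ell$ and $Y_\ell$.

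**Proposition 2.** *If $\frac12<s<\alpha$, then $A^\ell\to A$ and $B^\ell\to-A$ locally in the dual norm of $C^s$. The distribution $A(V,W,Z)=g(A_VW,Z)$ is totally symmetric. If $\alpha>\frac23$, then $\nabla A$ is totally symmetric as well.*

*Proof.* Up to uniformly convergent terms, the components of $A^\ell$ are sums of products $a\,\partial_ib$ whose factors converge in $C^s$. Young's inequality gives the convergence of $A^\ell$.

Both $A^\ell$ and $B^\ell$ are $O(\ell^{\alpha-1})$, and $\|DX_\ell^TDY_\ell-g\|_{C^k}=O(\ell^{2\alpha-k})$. Differentiating this last relation gives
$$g(A^\ell_VW,Z)+g(W,B^\ell_VZ)=O(\ell^{2\alpha-1}).$$
The first term is symmetric in $V,W$ and the second in $V,Z$. So $A^\ell$ is totally symmetric up to $O(\ell^{2\alpha-1})$, and $A^\ell+B^\ell\to0$.

Flatness reads $\mathrm{Rm}+d^\nabla A^\ell+A^\ell\wedge A^\ell=0$, where $\mathrm{Rm}$ is the curvature of $g$. Take self-adjoint parts. The curvature is skew, and so is the commutator of two self-adjoint maps. The self-adjoint part of $d^\nabla A^\ell$ is therefore $O(\ell^{\alpha-1}\ell^{2\alpha-1})$. For $\alpha>\frac23$ this gives $d^\nabla A=0$. ∎

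## 3 Main Results

### 3.1 Existence of Calibrated Generators

**Theorem 3.1.** *Let $0<\alpha\le\frac12+\frac1{48d^2}$, and let $g\in C^{2\alpha}$ be a uniformly elliptic metric on $\mathbb R^d$. Then (1) has a solution in which $u$ is a bi-Lipschitz $C^{1,\alpha}$ diffeomorphism of $\mathbb R^d$, $\phi\in C^{2,\alpha}$, and $D^2\phi$ is uniformly elliptic. One can make $\sup|u-\mathrm{id}|$ arbitrarily small.*

The proof removes the defect $D^2\phi-u^*g$ by adding waves. To pass $1/2$, the gradient of the defect must also decrease. We use waves whose directions are parallel or orthogonal up to a small tilt $\tau$. Their amplitudes are almost constant, with relative variation $\omega\ll\tau$ per wavelength. The error from a wave interacting with itself then gains a factor $\omega/\tau$. The error from two different waves gains from the separation of their frequencies.

*Proof.* **Step 1: A smooth approximate solution.** Let $\tilde g$ be uniformly elliptic, with bounded derivatives of all orders. We first find a smooth diffeomorphism $u$ and a smooth $\phi$ for which $u-\mathrm{id}$ and $D^2\phi-u^*\tilde g$ are uniformly as small as desired. The bounds on $Du$ and $Du^{-1}$ will depend only on $d$ and the ellipticity constants.

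Fix a basis of the symmetric matrices consisting of matrices $\xi^{\otimes2}$, and let $B_0$ be a large multiple of their sum. Expand $B_0-\tilde g$ in this basis and cut each coefficient into equal parts. This gives
$$B_0-\tilde g=\sum_ja_j^2\xi_j^{\otimes2},\qquad a_j^2\,\xi_j^T\tilde g^{-1}\xi_j\le\tfrac18,$$
with smooth $a_j$. The number of terms depends only on $d$ and the ellipticity constants.

Put $g^j=\tilde g+\sum_{l>j}a_l^2\xi_l^{\otimes2}$, and start from $u=\mathrm{id}$ and $D^2\phi=B_0=g^0$. At step $j$, set
$$G=u^*g^j,\qquad z=\xi_j\cdot u,\qquad \sigma^2=\nabla z^TG^{-1}\nabla z,\qquad b=\sqrt2\,\sigma\,a_j\circ u,$$
so that $|b|\le\frac12$. Replace $u$ by $u\circ\Psi$ and $\phi$ by $\phi+\psi$, where
$$\Psi=\mathrm{id}+\frac{b\sin\lambda z}{\lambda\sigma^2}G^{-1}\nabla z,\qquad \psi=-\frac{2b\cos\lambda z+\frac18b^2\cos2\lambda z}{\lambda^2\sigma^2}.$$
Up to $O(1/\lambda)$,
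$$\Psi^*G=G+\sigma^{-2}(2b\cos\lambda z+b^2\cos^2\lambda z)\,\nabla z^{\otimes2}=u^*g^{j-1}+D^2\psi .$$
So the new defect relative to $g^j$ equals the old defect relative to $g^{j-1}$, up to $O(1/\lambda)$.

For large $\lambda$ we have $G/5\le\Psi^*G\le3G$, which gives the bounds on $Du$ and $Du^{-1}$. A local diffeomorphism of $\mathbb R^d$ at bounded distance from the identity is proper, hence a global diffeomorphism. All derivatives of $Du$ and $D^2\phi$ are bounded.

**Step 2: Parameters and induction hypothesis.** We choose $M$ large, then $\varepsilon$ small, then $\mu_0$ large. Constants $C$ depend only on $d,\alpha,g$ and the order of differentiation. Constants $C_M$ may also depend on $M$. Put
$$N=d^2,\quad L=100N,\quad P=M^{8N},\quad K=P^2,\quad R=P^3,\quad \omega=K^{-2},\quad \tau=M^2\omega .$$
At stage $q\ge0$, for $1\le s\le N$, put
$$\mu=\mu_0R^q,\quad \nu=M\mu,\quad \lambda=K\nu,\quad \delta=\varepsilon^2R^{-2\alpha q},\quad \kappa=\delta\lambda,$$
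$$\lambda_s=M^{8(s-1)}\lambda,\qquad t_s=\kappa/\lambda_s,\qquad A_s=(\kappa\lambda_s)^{1/2}.$$
A prime on a parameter denotes its value at stage $q+1$. We have
$$\mu'=M^7\lambda_N,\qquad t_s'\le t_s/4,\qquad \kappa'=R^{1-2\alpha}\kappa\ge\kappa/M. \tag{3}$$
The last inequality is the assumption on $\alpha$.

Let $g_q$ be $g$ mollified at the scale $\ell_q=(\varepsilon\delta)^{1/(2\alpha)}=\ell_0R^{-q}$. For large $\mu_0$ we have $1/\ell_{q+1}\le\mu$ at every stage, and so
$$|D^n(g_{q+1}-g_q)|\le C\varepsilon\delta\mu^n\qquad(n\ge0). \tag{4}$$

A *type* is an ordered pair $(i,l)\in\{1,\dots,d\}^2$, and $i$ is its *axis*. Number the types $s=1,\dots,N$, and write $i(s)$ for the axis of $s$. Given a coframe $\eta_1,\dots,\eta_d$, put $\zeta_{ii}=\eta_i$ and $\zeta_{il}=\eta_i+\tau\eta_l$ for $l\ne i$. Then
$$2\tau\,\eta_k\odot\eta_l=\zeta_{kl}^{\otimes2}-\zeta_{kk}^{\otimes2}-\tau^2\zeta_{ll}^{\otimes2}\qquad(k\ne l). \tag{5}$$

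One coframe will serve for all stages. Subscripts on derivatives refer to its dual frame $e_i$, so that $\partial_{kl}h=D^2h(e_k,e_l)$. The induction hypothesis is
$$H:=D^2\phi-u^*g_q=\sum_s(t_s+h_s)\zeta_s^{\otimes2},$$
where
$$|h_s|\le t_s/4,\qquad |D^nh_s|\le\omega\kappa\mu^{n-1},\qquad |D^{n+1}u|\le\mu^n\qquad(1\le n\le L), \tag{6}$$
$$|\partial_{kl}h_s|\le\omega^2\kappa\lambda\qquad\text{if }k,l,i(s)\text{ are distinct}. \tag{7}$$

To start, let $\Lambda=\sum_st_s\zeta_s^{\otimes2}$, computed with $q=0$ and the standard coframe. This small matrix does not depend on $\mu_0$. Put $T=g_0^{1/2}(I-\Lambda)^{-1/2}$ and $\tilde g=TT^T$, so that $\tilde g-g_0=T\Lambda T^T$. Step 1 gives $(u_0,\phi_0)$ with errors at most $\varepsilon^3$.

Let $\eta_i$ be the columns of $Du_0^T\,T(u_0)$. By (5), the defect has the required form with $|h_s|\le C\varepsilon^3/\tau\le t_s/4$. The derivative bounds hold once $\mu_0$ is large.

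Before fixing $\mu_0$, choose a lattice partition of unity $\sum_m\chi_m^2=1$ subordinate to cubes with centers $x_m$. Take the cubes so small that each $\eta_i$ varies by at most $\varepsilon$ on any cube together with its neighbors. Label the cubes by $c_m\in\{1,\dots,2^d\}$ so that overlapping cubes have different labels.

**Step 3: The waves.** Call a function $b$ *slow of size $X$* if $|D^nb|\le CX\nu^n$ for all $n\ge0$. A *wave of size $X$* is $be^{\mathrm i\varphi}$, with such a $b$ and a real linear function $\varphi$. Waves always occur in conjugate pairs.

Each product considered below is supported in one cube, and we compute it in linear coordinates with $\eta_i(x_m)=dx_i$. For large $\mu_0$, both $\eta_i-\eta_i(x_m)$ and $\nu^{-1}D\chi_m$ are slow of size $\varepsilon$ there. Freezing the frame therefore changes each estimate only by a relative error $C_M\varepsilon$.

Let $\bar h_s$ be $h_s$ convolved at scale $1/\nu$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,L-1$ vanish. By (6) and the choice of $L$,
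$$|D^n(h_s-\bar h_s)|\le C\nu^{n-L}\omega\kappa\mu^{L-1}\le CK^{-6}\delta\nu^n\qquad(n\le L). \tag{8}$$
In particular, $|\bar h_s|\le t_s/2$. With $|\zeta_s|^2\in\{1,1+\tau^2\}$, define
$$a_{sm}=\frac{\chi_m}{|\zeta_s|}\sqrt{2(t_s-t_s'+\bar h_s)},\qquad f^{sm}=\frac{a_{sm}\cos(c_m\lambda_s\,\zeta_s(x_m)\cdot x)}{(c_m\lambda_s)^2},\qquad f=\sum_{s,m}f^{sm}.$$

By (6), $a_{sm}$ is slow of size $A_s/\lambda_s$, and $Da_{sm}$ is slow of size $\omega A_s$. By (7), $\partial_{kl}a_{sm}$ is slow of size $\omega^2A_s\lambda_s$ when $k,l,i(s)$ are distinct.

Thus $f^{sm}$ has size $A_s\lambda_s^{-3}$, and each derivative multiplies its size by at most $C\lambda_s$. Call $\partial_k$ *transverse* if $k\ne i(s)$. Since $\omega\le\tau\le1/K$, transverse derivatives obey the following rule.

> **(T)** One transverse derivative of $f^{sm}$ gains a factor $\tau$. Two distinct transverse derivatives gain $\tau^2$. In either case, each further transverse derivative gains $1/K$.

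The update will be $\phi'=\phi+2f$. Hence $\phi=\phi_0+2F$, where $F$ is the sum of the waves of all earlier stages. These waves are slow at the present stage. Summing (T) over them, with (3), shows that
$$\partial_{klp}F\ \text{ is slow of size }\ M^{-4}A_1\,\tau^{\#\{k,l,p\}-1}. \tag{9}$$
Here $\#$ counts distinct indices. Also, $D^2\phi-\sum_i\eta_i^{\otimes2}$ is slow of size $\varepsilon$, and $D^3\phi_0$ is slow of size $\varepsilon A_1$, provided $\mu_0$ is large.

**Step 4: Admissible errors.** Put $E=\omega\kappa/M^2$. Call a tensor *admissible* if it equals $\sum_rb_r\zeta_r^{\otimes2}$, where
$$|b_r|\le CE/\lambda,\qquad |D^nb_r|\le CE(\mu')^{n-1}\quad(1\le n\le L),$$
$$|\partial_{kl}b_r|\le CEP\nu\qquad\text{if }k,l,i(r)\text{ are distinct}.$$
For large $M$, such coefficients satisfy the bounds on $h_r$ in (6) and (7) at stage $q+1$. Indeed,
$$E\le\omega\kappa'/M,\qquad t_N'\ge M^7\omega\kappa/\lambda,\qquad P\nu=\omega\lambda' .$$

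Call a tensor *negligible* if its derivatives of order $n\le L$ are bounded by $CK^{-6}\delta(\mu')^n$. Negligible tensors are admissible, because (5) costs at most a factor $CK^2$ and $K^{-4}\delta(\mu')^2\le EP\nu$. For small $\varepsilon$, terms of size $C_M\varepsilon\delta$ are negligible.

Now let $W$ be a scalar wave with $|\nabla\varphi|\le C\lambda_s$ and with size
$$E/\lambda_s\quad\text{if }k=l,\qquad\qquad \tau E/\lambda_s\quad\text{if }k\ne l. \tag{10}$$
Then $W\eta_k\odot\eta_l$ is admissible in each of two cases:

- **(A1)** $|\partial_p\varphi|\le CP\nu$ for all $p$, except possibly $p=k$ and one other index.
- **(A2)** The size of $W$ is smaller than (10) by a further factor $K$.

To see this, apply (5). All coefficients have size at most $E/\lambda_s$, which gives the first two bounds. In case (A2), all their second derivatives are at most $CE\lambda_s/K\le CEP\nu$. The same holds for the last term of (5) in case (A1). The remaining terms in case (A1) have axis $k$. Of two distinct derivatives transverse to $k$, one costs at most $CP\nu$, which gives the third bound.

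**Step 5: The quadratic terms.** Define
$$Q_{kl}=\sum_p\big(\partial_{kp}f\,\partial_{lp}f-2\,\partial_{klp}F\,\partial_pf\big).$$
We claim that there is a vector field $w$, with $|D^nw|\le C_M\delta\mu^{n-1}$ for all $n\ge0$, such that
$$Q+2\operatorname{sym}Dw=\sum_s(t_s-t_s'+\bar h_s)\zeta_s^{\otimes2}+\text{admissible}. \tag{11}$$
At any point at most $C$ of the $f^{sm}$ are nonzero, so we may treat the products one at a time.

*Non-oscillating terms.* Write $a=a_{sm}$, $z=\zeta_s(x_m)$ and $\ell=c_m\lambda_s$. The non-oscillating part of $(D^2f^{sm})^2$ is
$$\tfrac12a^2|z|^2z^{\otimes2}-\ell^{-2}a\,z\odot\nabla(z\cdot\nabla a)+2\ell^{-2}(z\odot\nabla a)^2+\tfrac12\ell^{-4}(D^2a)^2 .$$
The first terms sum to the main term of (11), up to a negligible error. In the second term, use
$$a\,z\odot\nabla(z\cdot\nabla a)=\operatorname{sym}D\big(a(z\cdot\nabla a)z\big)-(z\cdot\nabla a)\,z\odot\nabla a,$$
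and absorb the symmetric gradient into $w$. What remains is slow of size $\omega^2A_s^2/\lambda_s^2=\tau E/\lambda_s$. It is admissible by (A1).

*Oscillating terms.* Every other term is bilinear in two functions $V$ and $G$. Here $V$ is one of the two complex waves of some $f^{sm}$, whose axis we call $j$. The function $G$ is one of the following:

- (a) the function $F$;
- (b) a wave of type $r<s$;
- (c) a wave of type $s$ other than the conjugate of $V$.

The term is a tensor wave $S$ of size $\delta$. Its phase satisfies $|\nabla\varphi|\le C\lambda_s$ and $|\partial_j\varphi|\ge\lambda_s/2$. In case (c), the lower bound uses the labels $c_m$.

On waves with this phase, define
$$J(be^{\mathrm i\varphi})=e^{\mathrm i\varphi}\sum_{n=0}^5(-1)^n(\mathrm i\,\partial_j\varphi)^{-n-1}\partial_j^nb .$$
The operator $J$ commutes with derivatives and divides sizes by $\lambda_s$. The operator $1-\partial_jJ$ multiplies sizes by $K^{-6}$. With $v_k=2JS_{jk}-J^2\partial_kS_{jj}$, we obtain
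$$S-\operatorname{sym}Dv=J^2\mathcal R+\text{negligible},$$
$$\mathcal R_{kl}=\partial_{jj}S_{kl}+\partial_{kl}S_{jj}-\partial_{jk}S_{jl}-\partial_{jl}S_{jk}.$$
We absorb $v$ into $w$. Note that $\mathcal R_{kl}=0$ if $k=j$ or $l=j$, so assume from now on that $k,l\ne j$.

Writing derivatives as subscripts, $\mathcal R_{kl}$ is a numerical multiple of
$$\sum_p\big(G_{klp}V_{jjp}+G_{jjp}V_{klp}-G_{jkp}V_{jlp}-G_{jlp}V_{jkp}\big). \tag{12}$$
It suffices to check this identity on exponentials with frequencies $\xi,\xi'$. Both sides are then fixed multiples of
$$(\xi\cdot\xi')(\xi_j'\xi_k-\xi_k'\xi_j)(\xi_j'\xi_l-\xi_l'\xi_j).$$
This also shows that (12) is unchanged when multiples of $\partial_j$ are added to $\partial_k$ and $\partial_l$.

*Cases (a) and (b).* By (9) and (T), $G_{klp}$ has size $M^{-4}A_s\tau^{\#\{k,l,p\}-1}$. Apply (T) to $V$, separating $p=j$ from $p\ne j$ in the first product of (12). Every product has size $M^{-4}A_s^2\tau$ if $k=l$, and $M^{-4}A_s^2\tau^2$ if $k\ne l$. Since
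$$M^{-4}A_s^2\tau/\lambda_s^2=E/\lambda_s,$$
the wave $J^2\mathcal R_{kl}$ satisfies (10).

Transverse derivatives of the phases are at most $C\tau\lambda_N\le CP\nu$. So (A1) applies if $G=F$ or if $G$ has axis $j$. If $G$ has axis $i\ne j$, then (A1) applies to the entries with $i\in\{k,l\}$.

For the remaining entries we have $k,l\notin\{i,j\}$, and (T) gives the following gains.

| Product | Gain |
|---|---|
| $G_{klj}V_{jjj}$ | $\tau^2/K$ |
| $G_{klp}V_{jjp}$ with $p\ne j$ | $(\tau/K)\,\tau$ |
| $G_{jjp}V_{klp}$ | $(\tau/K)^2$ |
| $G_{jkp}V_{jlp}$ and $G_{jlp}V_{jkp}$ | $\tau^3$ |

Each gain is at most $\tau^2/K$, so (A2) applies.

*Case (c).* In (12), replace $\partial_k$ by $\partial_k-\zeta_s(e_k)\partial_j$, and do the same for $\partial_l$. These derivatives annihilate both phases up to $C\varepsilon\lambda_s$. By the amplitude bounds of Step 3, one of them gains $\omega$. Two distinct ones gain $\omega^2+\tau\omega/K\le2\omega^2$, and a repeated one gains $\omega/K$.

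Hence $J^2\mathcal R_{kl}$ has size $\omega^2\kappa/\lambda_s=\tau E/\lambda_s$ for $k\ne l$. For $k=l$ it has size $\omega\kappa/(K\lambda_s)\le E/\lambda_s$. Now (A1) applies, and (11) is proved.

**Step 6: Closing the induction.** Put $B=D^2\phi$ and
$$Z=B^{-1}(\nabla f+w),\qquad \Psi=\mathrm{id}+Z,\qquad u'=u\circ\Psi,\qquad \phi'=\phi+2f .$$
Then $|D^nZ|\le C_M\delta^{1/2}\mu^{n-1}$ and $\delta^{1/2}\le\varepsilon$, so $\Psi$ is a diffeomorphism. Moreover, $Du$ and $Du^{-1}$ are bounded by $C$, because $u^*g_q=B-H$ is within $C\varepsilon$ of $\sum_i\eta_i^{\otimes2}$.

Differentiating $BZ$ gives $B\,DZ=D^2f+Dw-D^3\phi[Z]$. Expand $\Psi^*B$ by Taylor's theorem. The cubic terms have size $C_M\delta^{3/2}$ and are negligible. Modulo negligible terms,
$$\begin{aligned}\Psi^*B&=B+D^3\phi[Z]+2\operatorname{sym}(B\,DZ)+DZ^TB\,DZ\\&=B+2D^2f+2\operatorname{sym}Dw+Q .\end{aligned}$$
By (8), $\Psi^*H=\sum_s(t_s+\bar h_s)\zeta_s^{\otimes2}$ modulo negligible terms.

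The chain rule and (6) give
$$|D^{n+1}u'|\le(C/R+C_M\varepsilon)(\mu')^n\le(\mu')^n\qquad(1\le n\le L).$$
So $(u')^*(g_{q+1}-g_q)$ is negligible by (4). Combining these facts with (11),
$$D^2\phi'-(u')^*g_{q+1}=\sum_st_s'\zeta_s^{\otimes2}+\text{admissible}.$$
By Step 4, the hypothesis holds at stage $q+1$.

**Step 7: Convergence.** At each stage, $Du'-Du$ and $D^2\phi'-D^2\phi$ are bounded by $C_M\delta^{1/2}$, and their gradients by $C_M\delta^{1/2}\mu$. Now $\delta^{1/2}$ is a fixed multiple of $\mu^{-\alpha}$, and
$$\sum_q\min(\mu^{-\alpha},\,\mu^{1-\alpha}r)=O(r^\alpha).$$
So $Du$ and $D^2\phi$ converge uniformly to $\alpha$-Hölder limits. The defect tends to zero, which gives (1). The bounds on $Du$ and $Du^{-1}$ pass to the limit, and $|u-\mathrm{id}|\le C_M\varepsilon$. Hence $u$ is a global diffeomorphism. ∎

**Corollary 3.1.1.** *Let a model have smooth positive definite Fisher information $g$ on an open set $\Theta$, and let $\Theta_0\subset\Theta$ be compact. There is one pair $(X,\phi)$ with the following property. Whenever $\theta\in\Theta_0$ and $\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,g_\theta^{-1})$,*
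$$2nD_\phi(X(\theta),X(\hat\theta_n))=n\,g_\theta(\hat\theta_n-\theta,\hat\theta_n-\theta)+O_P(n^{-\alpha_d/2})\xrightarrow{d}\chi^2_d .$$
*The same holds with the arguments of $D_\phi$ exchanged.*

*Proof.* Use a cutoff to extend $g$ from a neighborhood of $\Theta_0$ to a metric that is Euclidean outside a compact set. Theorem 3.1 gives a pair calibrated to order $\alpha_d$, and $|\hat\theta_n-\theta|=O_P(n^{-1/2})$. ∎

**Corollary 3.1.2.** *Every uniformly elliptic metric on $\mathbb R^d$ with bounded derivatives of all orders is a $C^1$ limit of metrics that are Hessian in smooth global coordinates.*

*Proof.* Take $\alpha=\alpha_d$. At stage $q$ we have $(u^{-1})^*D^2\phi=g_q+(u^{-1})^*H$. By (6), the last term has $C^1$ norm at most $C\delta\mu$. This tends to zero because $\alpha_d>1/2$. ∎

*Remark.* For $d\ge4$, the curvature identities of Amari and Armstrong (2014) show that $C^1$ cannot be replaced by $C^2$.

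### 3.2 Lower Bound for Rough Metrics

The next result shows that Theorem 3.1 is sharp for every $\alpha$ in its range.

**Theorem 3.2.** *Let $d\ge2$ and $0<\beta<2$. The $C^\beta$ metric $g=\operatorname{diag}(1,\,1+|\theta_1|^\beta,\,1,\dots,1)$ admits no pair calibrated to an order $\alpha>\beta/2$ near the origin.*

*Proof.* Suppose such a pair exists. We may assume $\alpha\le\min(\beta,1)$, so Proposition 1 applies. Let $X_1,\dots,X_4$ and $Y_1,\dots,Y_4$ be the values of $X$ and $Y$ at consecutive vertices of the square $[-r,r]^2\times\{0\}$. Then
$$\sum_{\rm sides}\langle\Delta X,\Delta Y\rangle-\sum_{\rm diagonals}\langle\Delta X,\Delta Y\rangle=\langle X_1-X_2+X_3-X_4,\;Y_1-Y_2+Y_3-Y_4\rangle .$$
The right side is $O(r^{2+2\alpha})$. By (2), the left side is
$$\frac{8\beta}{1+\beta}\,r^{2+\beta}+O(r^{2+2\alpha}).$$
Letting $r\to0$ gives $2\alpha\le\beta$, a contradiction. ∎

### 3.3 Lower Bound for an Analytic Model

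Consider the pulse
$$m_\theta(t)=(2/\pi)^{1/4}\exp\{-(t-\theta_1)^2+\mathrm i(2\theta_2t-\theta_1\theta_2-\theta_3)\},\qquad t\in\mathbb R .$$
Its real and imaginary parts are observed in independent standard white noises. If $d>3$, we also observe independent $N(\theta_a,1)$ variables for $4\le a\le d$.

The pulse contributes $\operatorname{Re}\langle\partial_im,\partial_jm\rangle_{L^2}$ to the Fisher information. Since $|m_\theta|^2$ is the $N(\theta_1,\frac14)$ density,
$$g=d\theta_1^2+d\theta_2^2+(d\theta_3+\theta_2\,d\theta_1-\theta_1\,d\theta_2)^2+\sum_{a\ge4}d\theta_a^2 .$$
This is the Heisenberg metric times a flat factor.

**Theorem 3.3.** *For every $d\ge3$, this model admits no pair calibrated to an order $\alpha>2/3$ on any nonempty open set.*

*Proof.* Suppose such a pair exists on a ball. Propositions 1 and 2 give a distribution $A$ such that $A$ and $\nabla A$ are totally symmetric. Below, $i,j,k\le3$ and $a,b\ge4$.

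Use the orthonormal frame
$$e_1=\partial_1-\theta_2\partial_3,\qquad e_2=\partial_2+\theta_1\partial_3,\qquad e_3=\partial_3,\qquad e_a=\partial_a .$$
The only nonzero bracket is $[e_1,e_2]=2e_3$. The nonzero covariant derivatives are
$$\nabla_1e_2=-\nabla_2e_1=e_3,\qquad \nabla_1e_3=\nabla_3e_1=-e_2,\qquad \nabla_2e_3=\nabla_3e_2=e_1 .$$
With $J_{ij}=e_i\otimes e_j-e_j\otimes e_i$, the nonzero curvature operators are
$$\mathrm{Rm}(e_1,e_2)=-3J_{12},\qquad \mathrm{Rm}(e_2,e_3)=J_{23},\qquad \mathrm{Rm}(e_3,e_1)=J_{31}.$$

*Algebraic constraints.* Applying $d^\nabla$ to $d^\nabla A=0$ gives
$$\sum_{\rm cyclic}[\mathrm{Rm}(V,W),A_Z]=0 .$$
For the triples $(e_i,e_j,e_a)$, this says that $A_a$ commutes with every $J_{ij}$. For $(e_1,e_2,e_3)$, subtract the identity $\sum_{\rm cyclic}[J_{ij},A_k]=0$, which holds by the symmetry of $A$. This leaves $[J_{12},A_3]=0$. So there are real distributions $p,q,c_a$ with
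$$A_ae_i=c_ae_i,\qquad A_3e_1=qe_1,\qquad A_3e_2=qe_2,\qquad A_3e_3=pe_3+\sum_ac_ae_a. \tag{13}$$

*The coefficients are constant.* We use the symmetry of $\nabla A$ four times.

- We have $(\nabla_1A)_{233}=2q-p$ and $(\nabla_2A)_{133}=p-2q$. Hence $p=2q$.
- For $i=1,2$, we have $e_ip=(\nabla_iA)_{333}=(\nabla_3A)_{i33}=0$. Hence $e_3p=\frac12[e_1,e_2]p=0$.
- The expression $(\nabla_iA)_{ajk}=(e_ic_a)\delta_{jk}$ is symmetric in $i,j$. Hence $e_ic_a=0$.
- We have $e_ap=(\nabla_3A)_{a33}=0$ and $e_bc_a=(\nabla_3A)_{ab3}=0$.

*The contradiction.* We pass to the limit in
$$VWX_\ell=(\nabla_VW+A^\ell_VW)X_\ell$$
for the pairs $V,W$ appearing in (13). This is legitimate because $DX_\ell\to DX$ in $C^s$ and $A^\ell\to A$ in the dual norm. The continuous vector function $z=(e_1+\mathrm ie_2)X$ then satisfies, as distributions,
$$e_3z=(q+\mathrm i)z,\qquad e_az=c_az,\qquad e_3e_3X=2q\,e_3X+\sum_ac_a\,e_aX .$$
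Apply $e_1+\mathrm ie_2$ to the last equation. This operator commutes with $e_3$ and $e_a$, so
$$(q+\mathrm i)^2z=\Big(2q(q+\mathrm i)+\sum_ac_a^2\Big)z .$$
That is, $(1+q^2+\sum_ac_a^2)z=0$. Hence $z=0$, which contradicts the invertibility of $DX$. ∎

*Remark.* In particular, the Heisenberg metric is an explicit three-dimensional metric that is not smoothly Hessian on any open set. The argument of Amari and Armstrong (2014) in that dimension is a count of jets.

## 4 Discussion

### 4.1 DRSO and Ambiguity Set

Let $c$ be the $(1-\gamma)$-quantile of $\chi_d^2$. By Corollary 3.1.1, the set
$$\{x:\ D_\phi(x,X(\hat\theta_n))\le c/(2n)\}$$
is convex and contains $X(\theta)$ with probability tending to $1-\gamma$. The generator depends on neither $n$ nor $\theta$, and no weights need to be estimated.

An exponent above $1/2$ also has a statistical meaning. The left side of (2) is the symmetrized Bregman divergence. For smooth $g$ it equals
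$$g_{\theta+v/2}(v,v)+O(|v|^{2+2\alpha_d}).$$
If the Kullback–Leibler divergence is smooth in its parameters, its symmetrization equals $g_{\theta+v/2}(v,v)+O(|v|^4)$. The two therefore agree through third order. After multiplication by $n$, the corresponding statistics differ by $O_P(n^{-\alpha_d})=o_P(n^{-1/2})$.

### 4.2 Distribution Learning

Guo, Hong and Yang (2017) reduce the Wasserstein–Bregman divergence to a Euclidean quadratic transport problem. Kainth, Rankin and Wong (2023) compare it with Riemannian transport for Hessian metrics.

Theorem 3.1 extends this comparison of costs to every smooth metric on a compact set. If a coupling moves mass by at most a small distance $r$, its Bregman cost in the coordinates $X$ equals half its quadratic Riemannian cost, up to a factor $1+O(r^{\alpha_d})$. Applied to point masses, Theorem 3.3 shows that no exponent above $2/3$ can hold in general.

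### 4.3 Future Work

The critical exponent for smooth models remains undetermined between $\frac12+\frac1{48d^2}$ and $\frac23$. We also do not know whether it tends to $1/2$ as $d\to\infty$. The factor $d^2$ arises because each type of wave receives its own frequency. Finally, the constants in Theorem 3.1 are very large, and the construction is not a practical algorithm.
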